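# A sharp rank threshold for the factorized approach to random nearest correlation matrix problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the nearest correlation matrix to $tW$, where $W$ is an $n\times n$ matrix from the Gaussian orthogonal ensemble and $t=t_n\to\infty$. The value $t=\infty$ is allowed, and stands for the Max-Cut semidefinite program with cost $W$. The factorized (Burer–Monteiro) approach writes the unknown as $RR^\top$, where $R$ has $k$ columns. Let $r=\kappa n(1/t+1/n)^{3/5}$ with $\kappa=\frac52(\frac4{15\pi})^{2/5}\approx0.932$. For fixed $\varepsilon>0$, we prove that with probability tending to one every second-order critical point is globally optimal when $k\ge(1+\varepsilon)r$, whereas no point solves the original problem when $k\le(1-\varepsilon)r$. For the Gaussian semidefinite program, this replaces the classical guarantee $k\approx\sqrt{2n}$ by the sharp threshold $\kappa n^{2/5}$. We also give a sufficient condition for arbitrary data, in terms of the spectrum of the dual solution.

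## 1. Introduction

**1.1. To optimize with few columns.** A correlation matrix is a positive semidefinite matrix with unit diagonal. Malick [Mal04] computes the one nearest to given data by dualizing the diagonal constraints. His experiments use random data, and examine what happens when the data become remote from the feasible set. They also show that spectral decompositions account for most of the cost.

One can avoid these decompositions by writing $X=RR^\top$ with $R\in\mathbb R^{n\times k}$ and applying a local method [BM03, GP07]. Convexity is lost, and the basic question is how many columns are needed to exclude spurious local minimizers. For a linear objective, $k(k+1)/2>n$ suffices for almost every cost [BVB20]. No substantially smaller $k$ works for almost every cost [WW20].

We answer the question for Gaussian data, at every remoteness that tends to infinity. Spurious critical points disappear as soon as $k$ exceeds the rank of the solution by an arbitrarily small fixed proportion.

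Section 2 relates critical points of the factorized problem to the dual solution. Section 3 compares the Gaussian problem with an explicitly solvable one, and Section 4 deduces the spectrum of the dual solution. Section 5 proves the threshold and compares it with earlier work.

**1.2. Basic notation.** We write $\|\cdot\|$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_1$ for the Frobenius, operator and trace norms. In addition:

- $A_+$ is the positive semidefinite part of a symmetric matrix $A$, and $\Sigma_k(A)$ is the sum of its $k$ smallest eigenvalues;
- $A\circ B$ is the entrywise product;
- $R_i$ is the $i$th row of $R$, and $R_J$ is $R$ with the rows outside $J$ set to zero;
- a GOE matrix is symmetric, with independent entries $W_{ij}\sim N(0,1/n)$ for $i<j$ and $W_{ii}\sim N(0,2/n)$.

**1.3. Formulation.** Given a symmetric $W$ and $t\in(0,\infty]$, put $H=2I-W$ and consider
$$\min\ \Phi(X):=\langle H,X\rangle+\frac{\|X\|^2}{2t},\qquad X\succeq0,\quad X_{ii}=1.\tag{1.1}$$
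For finite $t$, the solution is the correlation matrix nearest to $tW$. For $t=\infty$, we are maximizing $\langle W,X\rangle$. The factorized problem is
$$\min\ \Phi(RR^\top),\qquad R\in\mathbb R^{n\times k},\quad\|R_i\|=1.\tag{1.2}$$
A feasible $R$, with $X=RR^\top$, is *critical* if $SR=0$ for some matrix $S=H+E+X/t$ with $E$ diagonal. It is *second-order critical* if moreover
$$\langle S,\dot R\dot R^\top\rangle+\frac1{2t}\|R\dot R^\top+\dot RR^\top\|^2\ge0\quad\text{whenever }\dot R_i\perp R_i\text{ for all }i.\tag{1.3}$$
Every local minimizer is second-order critical. We call (1.2) *benign* if $RR^\top$ solves (1.1) for every second-order critical $R$.

**Theorem 1.1.** *Let $W$ be a GOE matrix, let $t=t_n\in(0,\infty]$ tend to infinity, and set*
$$r=\kappa\,n\Big(\frac1t+\frac1n\Big)^{3/5},\qquad\kappa=\frac52\Big(\frac4{15\pi}\Big)^{2/5}.$$
*For every fixed $\varepsilon\in(0,1)$, with probability tending to one:*

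*(i) problem (1.2) is benign for all $k\ge(1+\varepsilon)r$;*

*(ii) every solution of (1.1) has rank greater than $(1-\varepsilon)r$.*

The contribution is (i), and (ii) shows that it is sharp. The size of the optimal rank for $t=\infty$ is the subject of earlier work (Subsection 5.3), and we do not claim it as new.

## 2. Lagrangian duality and critical points

This section is deterministic, and $W$ is arbitrary.

**2.1. The dual solution.** Let $X^\star$ solve (1.1). Slater's condition holds, so there is a diagonal $E^\star$ with
$$S^\star:=H+E^\star+X^\star/t\succeq0,\qquad S^\star X^\star=0.$$
For finite $t$, the matrix diagonalized by the algorithm of [Mal04] at its optimum is $X^\star-tS^\star$.

At any critical point, including $(X^\star)^{1/2}$, expanding $\Phi$ gives, for every symmetric $X'$,
$$\Phi(X')+\langle E,X'-I\rangle=\Phi(X)+\langle S,X'\rangle+\frac{\|X'-X\|^2}{2t}.\tag{2.1}$$
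Fix a critical point, put $F=E-E^\star$, and define
$$\Delta=\langle S^\star,X\rangle+\frac{\|X-X^\star\|^2}t,\qquad\beta=\|S^\star\|_{\rm op}+\frac{\|X\|_{\rm op}+\|X^\star\|_{\rm op}}t.$$
Two applications of (2.1) give $\Delta=-\langle S,X^\star\rangle\ge\Phi(X)-\Phi(X^\star)$.

We have $FR=-S^\star R-(X-X^\star)R/t$ and $S(X^\star)^{1/2}=(F+(X-X^\star)/t)(X^\star)^{1/2}$. Both factors have unit rows, so Cauchy–Schwarz yields
$$\|F\|\le\sqrt{\beta\Delta},\qquad\|S(X^\star)^{1/2}\|\le2\sqrt{\beta\Delta}.\tag{2.2}$$

**2.2. A spectral criterion.** For a unit vector $w\in\mathbb R^k$, put $a=Rw$, $x=\|a\|^2$ and $\omega=\sum_ia_i^4$. Since $|a_i|\le1$, we have $\omega\le x$.

**Lemma 2.1.** *Let $R$ be second-order critical. For any matrix $V$ with $n$ rows, put $Z=VV^\top$ and $\zeta=\sum_ia_i^2Z_{ii}$. Then*
$$-\langle S,Z\rangle\le-2\langle SV,\mathrm{Diag}(a)^2V\rangle+\langle S,X\circ Z\circ aa^\top\rangle+q,\tag{2.3}$$
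*where $q=\frac2t\big(\sqrt x\,\|V\|+\sqrt{\|X\|_{\rm op}\zeta}\,\big)^2$. If $V=(X^\star)^{1/2}-RA$ for some $A$, and its rows have norm at most $b$, then*
$$\Delta\le(4b+b^2)\sqrt{\beta\Delta\omega}+\beta\zeta+q.\tag{2.4}$$

*Proof.* For a column $v$ of $V$, put $D=\mathrm{Diag}(v\circ a)$ and $\dot R=vw^\top-DR$. Then $\dot R_i\perp R_i$ and $R\dot R^\top=av^\top-XD$. Sum (1.3) over the columns. Since $\|X_i\|^2\le\|X\|_{\rm op}$, we have $\sum_v\|XD\|^2\le\|X\|_{\rm op}\zeta$, and (2.3) follows.

In the second case, $SV=S(X^\star)^{1/2}$ and $\langle S,Z\rangle=-\Delta$. The matrix $X\circ Z\circ aa^\top$ is positive semidefinite, with diagonal $(a_i^2Z_{ii})$. Use (2.2) and $\|S-F\|_{\rm op}\le\beta$. ∎

**Theorem 2.2.** *For arbitrary $W$ and $k\le n$, problem (1.2) is benign if*
$$\Sigma_k(S^\star)>70\,(\|S^\star\|_{\rm op}+n/t).$$
*For $t=\infty$, the condition $\Sigma_k(S^\star)>3\|S^\star\|_{\rm op}$ suffices.*

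*Proof.* Take $V=(X^\star)^{1/2}$, so that $b=1$, $\zeta=x$ and $q\le8nx/t$. Then (2.4) gives $\Delta\le27\beta x+16nx/t$, whence
$$\Delta\le70\,(\|S^\star\|_{\rm op}+n/t)\,x.\tag{2.5}$$
For $t=\infty$ we have $SV=FV$, and (2.3) gives
$$\Delta\le\beta x-\sum_iF_{ii}a_i^2\le\beta x+\sqrt{\beta\Delta x},$$
whence $\Delta\le3\beta x$.

Now choose $w$ to minimize $x$. Then $X$ dominates $x$ times a projector of rank $k$, so $\Delta\ge x\Sigma_k(S^\star)$. Either hypothesis forces $x=0$, and then $\Delta=0$. ∎

For $k>n$ one can take $x=0$ in (2.5), so the problem is always benign.

## 3. A spectral model for Gaussian data

From now on $W$ is a GOE matrix. We show that the diagonal constraints act, to leading order, like a trace constraint and an additional penalty $\|X\|^2/2n$.

**3.1. Scales and conventions.** Put $\tau=(1/t+1/n)^{-1}$ and $\delta=(15\pi/4\tau)^{2/5}$. Then $\delta\to0$ and
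$$r=\frac2{3\pi}n\delta^{3/2},\qquad r\delta=\frac{5n}{2\tau}\ge\frac52,\qquad\frac{n^2}{r\tau}\asymp n\delta.$$
By passing to subsequences, it is enough to consider two regimes:

- the *near* regime $t=o(n)$, where $r\delta\to\infty$;
- the *remote* regime $n=O(t)$, where $r\asymp1/\delta\asymp n^{2/5}$.

Fix $\eta>0$. One application of Markov's inequality below fails with probability at most $\eta$. Every other estimate holds with probability tending to one for fixed values of its parameters. A diagonal argument gives events of probability at least $1-\eta-o(1)$ on which each estimate holds for all large $n$.

We argue along an arbitrary sequence of matrices $W$ in these events. The symbols $O$ and $o$ refer to this sequence. The other matrices in our statements are arbitrary sequences too, so the estimates are uniform.

By eigenvalue rigidity [EYY12], the counting function of $W$ is within $n^{0.01}$ of its semicircle value, and $\|W\|_{\rm op}\le2+n^{-1/2}$. Thus $-o(\delta)I\preceq H\preceq5I$, and $H$ has $(u^{3/2}+o(1))r$ eigenvalues below $u\delta$, for each fixed $u>0$.

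Define
$$X^\circ=\tau(\mu I-H)_+,\qquad\text{with }\mu\text{ chosen so that }\operatorname{tr}X^\circ=n.$$
Integrating the counting function gives $\mu\sim\delta$, $\operatorname{rank}X^\circ\sim r$ and $\|X^\circ\|_{\rm op}=O(n/r)$.

For $K\in[2,\infty]$, let $H_K$ be $H$ with its eigenvalues capped at $K\delta$, and let $M_K=(H_K-\mu I)_+$. Then
$$\Psi_K(X):=\langle H_K,X\rangle+\frac{\|X\|^2}{2\tau}=\varphi+\mu(\operatorname{tr}X-n)+\langle M_K,X\rangle+\frac{\|X-X^\circ\|^2}{2\tau},\tag{3.1}$$
where $\varphi=n\mu-\|X^\circ\|^2/2\tau=O(n\delta)$.

In the remote regime, let $m=\lfloor n^{0.41}\rfloor$. Let $U$ contain the $m$ lowest eigenvectors of $H$, and put $P=UU^\top$ and $P^\perp=I-P$. The $m$th eigenvalue of $H$ is of order $(m/n)^{2/3}$, which lies between $\delta$ and $\sqrt\delta$ by polynomial factors. Since $U$ is uniformly distributed, we can write
$$\sqrt n\,U=\Gamma_1T,\qquad T=(\Gamma_1^\top\Gamma_1/n)^{-1/2},\qquad\|T-I\|_{\rm op}=O(\sqrt{m/n}),$$
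where $\Gamma_1$ is an $n\times m$ standard Gaussian matrix, independent of the eigenvalues.

**3.2. Two Gaussian tools.**

**Lemma 3.1.** *Consider a bounded family of pairs $(R,\psi)\in\mathbb R^{n\times\ell}\times\mathbb R$, and write $Q=R^\top R/n$. If $W'$ is a GOE matrix and $\Gamma$ is an $n\times\ell$ standard Gaussian matrix, then*
$$\mathbb E\sup\big[\psi-\langle2I-W',RR^\top\rangle\big]\le\mathbb E\sup\big[\psi-\|R-\Gamma Q^{1/2}\|^2+\langle Q,\Gamma^\top\Gamma-nI\rangle\big].$$
*The supremum on the left has Gaussian tails about its mean, at scale $\sup\|RR^\top\|/\sqrt n$.*

*Proof.* With $A=R(R^\top R)^{1/2}$ we have $RR^\top=(AA^\top)^{1/2}$. The Araki–Yamagami inequality [AY81] gives $\|RR^\top-R'R'^\top\|^2\le2\|A-A'\|^2$. So the increments of $\langle W',RR^\top\rangle$ have no greater variance than those of $2\langle\Gamma Q^{1/2},R\rangle$. Apply the Sudakov–Fernique inequality for processes with equal means, and complete the square. The last assertion is Gaussian concentration. ∎

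**Lemma 3.2.** *Let $g_1,\dots,g_n$ be independent standard Gaussian vectors in $\mathbb R^{2m}$. For symmetric $B$ and $c\in\mathbb R$, put*
$$z_i=g_i^\top Bg_i-\operatorname{tr}B+c,\qquad\nu^2=2\|B\|^2+c^2.$$
*For each $\epsilon>0$ there is $L$ such that, for large $n$, with probability at least $1-n^{-2}$, all $(B,c)$ satisfy*
$$\sum_iz_i^2\le(1+\epsilon)n\nu^2,\qquad\sum_i\min(z_i^2,L^2\nu^2)\ge(1-\epsilon)n\nu^2.$$

*Proof.* The vectors $((g_ig_i^\top-I)/\sqrt2,\,1)$ are isotropic, and have squared norm $O(m^2)$ except with probability $e^{-\Omega(m)}$. Since $m^2\log n=o(n)$, the matrix Chernoff bound [Tro12] gives the first inequality.

For the second, normalize $\nu=1$. Hypercontractivity gives $\mathbb Ez_i^4\le81$, so $\mathbb E\min(z_i^2,L^2)\ge1-81/L^2$. Apply Hoeffding's inequality on a net of mesh $n^{-10}$, whose size is $\exp(O(m^2\log n))$. ∎

**3.3. A uniform lower bound.**

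**Proposition 3.3.** *Suppose that $X\succeq0$, $\operatorname{tr}X\le2n$, $X_{ii}=1$ except for $o(n)$ indices, and $\Phi(X)=O(n\delta)$. Then $\|X\|^2=O(n^2/r)$ and, for each fixed $K<\infty$,*
$$\Phi(X)\ge\Psi_K(X)-o(n\delta).$$

*Proof.* In the near regime, $\|X\|^2=O(tn\delta)$, so $\|X\|^2/n=o(n\delta)$ and the claim is immediate. Assume the remote regime.

*Reduction to rank $m$.* Multiply $X^{1/2}$ by an $n\times m$ matrix of independent $N(0,1/m)$ entries to get $R'$. Rescale its rows to their original norms to get $R''$, and put $X''=R''R''^\top$. Over this auxiliary randomness,
$$\mathbb E\langle H_+,R'R'^\top\rangle=\langle H_+,X\rangle,\qquad\mathbb E\|R''-R'\|^2=O(n/m),\qquad\mathbb E\|X''-X\|^2=O(n^2/m).$$
By Markov's inequality, in some realization the first quantity is at most $1+n^{-0.002}$ times its mean, and the others at most $n^{0.004}$ times theirs. Then
$$\langle H,X''\rangle\le\langle H,X\rangle+o(n\delta),\qquad\|X''-X\|=o(n\sqrt\delta).$$
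The traces agree and $\|K\delta I-H_K\|=O(\sqrt\delta)$, so $\langle H_K,X''-X\rangle=o(n\delta)$. We may therefore assume $X=RR^\top$, where $R$ has $m$ columns.

*Coupling.* There is a GOE matrix $W'$, independent of $\Gamma_1$, with $P^\perp WP^\perp\preceq P^\perp W'P^\perp$. To construct it, take the eigenvalues of $W$ from an auxiliary GOE matrix, independent of the eigenvectors. On the range of $P^\perp$, give $W'$ the eigenvectors of $W$ and the eigenvalues of a principal minor of order $n-m$ of the auxiliary matrix. Interlacing gives the inequality.

*Comparison.* Fix $\epsilon$, and $L$ as in Lemma 3.2. Condition on $\Gamma_1$, and consider all $R$ with $\|R\|^2\le2n$ that have at most $\epsilon n/L^2$ non-unit rows. Rotating the columns, assume that $Q=R^\top P^\perp R/n$ is diagonal. Apply Lemma 3.1 to $P^\perp R$, with
$$\psi=\frac{(1-3\epsilon)\|X\|^2}{2n(1+2L\|X\|/n)}.$$
Since $Q$ is diagonal, the last term in that lemma is at most a variable of mean $O(\sqrt{n\log n})$. Moreover
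$$P^\perp R-\Gamma Q^{1/2}=R-[\Gamma_1,\Gamma]A,\qquad A=\begin{bmatrix}TU^\top R/\sqrt n\\Q^{1/2}\end{bmatrix}.$$
We have $A^\top A=(1+o(1))R^\top R/n$ in the semidefinite order, so $\|AA^\top\|=(1+o(1))\|X\|/n$.

Use Lemma 3.2 for the rows of $[\Gamma_1,\Gamma]$, with $B=AA^\top$ and $c=\operatorname{tr}B-1$. The rows of $[\Gamma_1,\Gamma]A$ have norms $\sqrt{1+z_i}$, and
$$(1-\sqrt{1+z})^2\ge\frac{\min(z^2,L^2\nu^2)}{4(1+L\nu)}\qquad(z\ge-1).$$
Summing over the unit rows of $R$ gives
$$\|R-[\Gamma_1,\Gamma]A\|^2\ge\frac{(1-2\epsilon)n\nu^2}{4(1+L\nu)}\ge\psi.$$
With probability tending to one over $\Gamma_1$, this fails with conditional probability at most $1/n$, and $\psi\le2n$ always. Lemma 3.1 and its tail bound now give, for all these $R$,
$$\langle H,X\rangle\ge\langle H,PXP\rangle+\psi-n^{0.55}.$$
Hence $\psi=O(n\delta)$, so $\|X\|^2=O(n^2\delta)$. The lower bound on $H$ over the range of $P^\perp$ gives $\operatorname{tr}P^\perp X=o(n)$. Therefore $\langle H,PXP\rangle\ge\langle H_K,X\rangle-o(n\delta)$. Let $\epsilon\to0$. ∎

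**3.4. A uniform upper bound.** This subsection concerns the remote regime, where $n\delta\asymp n^{0.6}$.

Call a matrix $\tilde R$ *regular* if it has at most $m$ columns, all in the range of $P$, its rows have norm $O(1)$, and $\|\tilde R\|_{\rm op}^2=O(n/r)$. Write $\tilde X=\tilde R\tilde R^\top$ and $z_i=\tilde X_{ii}-\operatorname{tr}\tilde X/n$. Apply Lemma 3.2 with $B=TU^\top\tilde XUT/n$ and $c=O(\sqrt{m/n})$. This gives
$$\sum_iz_i^2=\frac{2\|\tilde X\|^2}n+o(n\delta)=O(n\delta),\qquad\sum_i(|z_i|-\theta)_+^2=o(n\delta)\ \text{ if }\theta/\sqrt\delta\to\infty.\tag{3.2}$$

Let $P_K$ project onto the eigenvectors of $H$ with eigenvalue at most $K\delta$. For fixed $K$, its diagonal entries are $O(r/n)$, by concentration on the sphere. In particular $X^\circ=R^\circ R^{\circ\top}$ for a regular $R^\circ$ with $O(r)$ columns.

Suppose that $R$ has unit rows, at most $m$ columns, and $\Phi(RR^\top)=O(n\delta)$. Delete its singular components with squared singular value above $Kn/r$, and multiply on the left by $P_K$. The result $R^{(K)}$ is regular. By Proposition 3.3,
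$$\|R-R^{(K)}\|^2=n-\|R^{(K)}\|^2=O(n/K),\tag{3.3}$$
with a constant independent of $K$.

We need one more concentration estimate. Let $\mathcal M$ consist of two kinds of $n\times m$ matrices:

- products $DUA$, with $D$ diagonal and all entries of $D$ and $A$ at most $n$ in modulus;
- matrices with entries at most $n$ in modulus and at most $n^{0.61}$ nonzero rows.

Let $G$ be $HP^\perp$, or $(H+\gamma I)^{-1}P^\perp$ for a fixed $\gamma>0$. Put $\bar g=\operatorname{tr}G/(n-m)$. Then, for all $N,N'\in\mathcal M$,
$$|\langle N,GN'\rangle-\bar g\langle N,P^\perp N'\rangle|=O(n^{0.02})\,(\|N\|\,\|N'\|_{\rm op}+1).\tag{3.4}$$
Indeed, condition on $U$ and the eigenvalues. As a function of the remaining eigenvectors, $\langle N,GN'\rangle$ has mean $\bar g\langle N,P^\perp N'\rangle$ and Lipschitz constant $O(\|N\|\|N'\|_{\rm op})$. By concentration on the special orthogonal group [Led01], (3.4) fails for a given pair with probability $\exp(-\Omega(n^{1.04}))$. A net of $\mathcal M$ of mesh $n^{-10}$ has size $\exp(O(n^{1.02}\log n))$.

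**Proposition 3.4.** *Let $\tilde R$ be regular with $\|\tilde R\|^2=n$. Let $E$ be diagonal with $\|E\|^2+|\operatorname{tr}E|=O(n\delta)$, and fix $\gamma\in(0,1)$. There is $\hat R$ such that the rows of $\hat R-\tilde R$ have norm at most $1$,*
$$\|\hat R-\tilde R\|^2+\|H\hat R\|^2+\|E\hat R\|^2=O(n\delta),$$
*and $\hat X=\hat R\hat R^\top$ satisfies, for an absolute constant $C$,*
$$\Phi(\hat X)+\langle E,\hat X-I\rangle\le\Psi_\infty(\tilde X)+C\sqrt\gamma\,\|\tilde X\|^2/n+o(n\delta).$$

*Proof.* Let $e$ be the diagonal of $E$. Let $y$ be $e$ clipped to $[-\theta,\theta]$, where $\theta=n^{-0.19}$. Put
$$G=(H+\gamma I)^{-1}P^\perp,\qquad N'=\mathrm{Diag}(y)\tilde R,\qquad Y=GN'.$$
By the semicircle law, $\bar g$ tends to $\frac12(2+\gamma-\sqrt{4\gamma+\gamma^2})=1-O(\sqrt\gamma)$. The norms $\|N'\|$, $\|Y\|$ and $\|E\tilde R\|$ are $O(n^{0.3})$, and $\|N'\|_{\rm op}=O(n^{0.11})$.

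The mean $\bar y$ of $y$ is $O(\delta+\delta/\theta)=O(n^{-0.21})$. The first inequality of Lemma 3.2 gives, by duality, $\|U^\top\mathrm{Diag}(y-\bar y)U\|=O(\|y\|/\sqrt n)$. Together these imply $\|PN'\|=o(n^{0.3})$. Thus (3.4) becomes
$$\langle N,Y\rangle=\bar g\langle N,N'\rangle+o(n^{0.3})(\|N\|+1),\qquad N\in\mathcal M.\tag{3.5}$$

Let $J$ be the set where $|e_i|>n^{-0.004}$ or $\|Y_i\|>1$. It has at most $n^{0.61}$ elements. Testing (3.5) against unit matrices supported on $J$ gives $\|Y_J\|=o(n^{0.3})$.

Set $\hat R=\tilde R-Y+Y_J$. Since $\|H\tilde R\|=o(n^{0.3})$, the stated norm bounds hold. Use $GHG\preceq G$, then (3.5) with $N=N'$ and $N=E\tilde R$, and (3.2). We obtain
$$\begin{aligned}\langle H,\hat X\rangle&\le\langle H,\tilde X\rangle+\bar g\|y\|^2+o(n\delta),\\\langle E,\hat X-I\rangle&=\langle e,z\rangle-2\bar g\langle e,y\rangle+o(n\delta).\end{aligned}$$
As $y_i$ maximizes $2e_iu-u^2$ over $|u|\le\theta$,
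$$e_iz_i-\bar g(2e_iy_i-y_i^2)\le\frac{z_i^2}{4\bar g}+|e_i|\,(|z_i|-2\bar g\theta)_+.$$
By (3.2), the sum over $i$ is at most $\|\tilde X\|^2/(2n\bar g)+o(n\delta)$. Finally $\|\hat X-\tilde X\|=O(n\delta)$, so $\|\hat X\|^2/t=\|\tilde X\|^2/t+o(n\delta)$. ∎

**Lemma 3.5.** *Let $R$ be as in (3.3), let $X=RR^\top$, and let $D$ be diagonal with $\|D\|_{\rm op}=O(1)$. Then*
$$\langle H_+,DXD\rangle\le2\|D\|^2+o(n).$$

*Proof.* Apply (3.4) with $G=HP^\perp$, for which $\bar g=2+o(1)$, and with $N=N'=DR^{(K)}$. Since $\|HP\|_{\rm op}=o(1)$, we get $\langle N,H_+N\rangle\le2\|N\|^2+o(n)$. Use (3.3) and let $K\to\infty$. ∎

## 4. The dual solution

We return to both regimes. Fix $\varepsilon\in(0,1)$ and put $\ell=\lceil(1+\varepsilon/2)r\rceil$.

**Theorem 4.1.** *In the setting of Subsection 3.1, every optimal pair satisfies:*

*(i) $\Phi(X^\star)=\varphi+o(n\delta)$ and $\|X^\star-X^\circ\|^2=o(n^2/r)$;*

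*(ii) $\|E^\star\|_{\rm op}=o(1)$ and $\|S^\star\|_{\rm op}=O(1)$;*

*(iii) $\Sigma_\ell(S^\star)\ge c_\varepsilon r\delta$, for a constant $c_\varepsilon>0$.*

*Proof of (i).* Put $z_i=X^\circ_{ii}-1$. The eigenvectors of $H$ are uniformly distributed, so $\mathbb Ez_i^2\le2\|X^\circ\|^2/n^2$ given the eigenvalues. Markov's inequality gives $\|z\|^2=O(n/r)$. Concentration on the sphere gives $\max|z_i|=o(1)$.

Normalize the rows of $(X^\circ)^{1/2}$ to obtain a feasible $X'$. Then $\|X'-X^\circ\|=o(n/\sqrt r)$. As $M_\infty X^\circ=0$, also $\langle M_\infty,X'\rangle\le5\|z\|^2$. By (3.1),
$$\Phi(X^\star)\le\varphi+O(n/r)+o(n\delta)=O(n\delta).$$
In the near regime, this is $\varphi+o(n\delta)$.

Next, $S^\star_{ii}\ge0$ bounds $E^\star$ from below. Since $X^\star/t=(-H-E^\star)_+$, we get $\|X^\star\|_{\rm op}/t=O(1)$. Any critical point satisfies $ER=-HR-XR/t$ and $\operatorname{tr}E=-\langle H,X\rangle-\|X\|^2/t$. Hence
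$$\Phi(X)=O(n\delta),\quad\|X\|_{\rm op}/t=O(1)\quad\Longrightarrow\quad\|E\|^2+|\operatorname{tr}E|=O(n\delta).\tag{4.1}$$
In the remote regime, apply Proposition 3.4 to $R^\circ$ and $E^\star$. By (2.1), its left-hand side is at least $\Phi(X^\star)$. Letting $\gamma\to0$ gives $\Phi(X^\star)\le\varphi+o(n\delta)$ here too. Proposition 3.3 and (3.1) finish the proof.

*Proof of (ii).* We exchange two coordinates. Put $u=n^{-0.01}$. Let $v_\pm$ be the minimum of $\Phi$ over the matrices $X'\succeq0$ with diagonal
$$((1\pm u)^2,(1\mp u)^2,1,\dots,1)$$
whose first two rows have norm at most $n^{0.45}$.

Condition on the entries of $W$ outside its first two rows and columns. By symmetry, $v_+$ and $v_-$ have the same conditional mean. Both are $O(n^{-0.05})$-Lipschitz in the remaining standard Gaussian variables. So $|v_+-v_-|\le n^{-0.02}$, simultaneously for all pairs of coordinates.

Write $e_i=E^\star_{ii}$ and $D=\mathrm{Diag}(1\pm u,1\mp u,1,\dots,1)$. The matrix $DX^\star D$ is admissible, because $\|X^\star_i\|^2\le\|X^\star\|=O(n^{0.8})$. Moreover
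$$\langle S^\star,DX^\star D\rangle\le2u^2(S^\star_{11}+S^\star_{22}),\qquad\|DX^\star D-X^\star\|^2/t=O(u^2).$$
Identity (2.1) therefore bounds $v_\pm$ on both sides:
$$v_\pm=\Phi(X^\star)\mp2u(e_1-e_2)+O\big(u^2(1+|e_1|+|e_2|)\big).$$
It follows that $|e_i-e_j|=O(u)(1+|e_i|+|e_j|)$ for all $i,j$. By (4.1), some $e_j$ is $O(\sqrt\delta)$. Hence $\|E^\star\|_{\rm op}=o(1)$, and $\|S^\star\|_{\rm op}=O(1)$ follows.

*Proof of (iii).* Let $Z$ be $n/\ell$ times a projector of rank $\ell$, and put $h^2=\sum_i(\sqrt{Z_{ii}}-1)^2$. We first show that, for all such $Z$,
$$h^2\le2\langle H,Z\rangle+6n/\ell.\tag{4.2}$$
Apply Lemma 3.1 with $Q=I/\ell$ and $\psi=h^2/2$. With $\xi_i=\|\Gamma_i\|/\sqrt\ell$, we have
$$\|R-\Gamma/\sqrt\ell\|^2\ge h^2/2-\sum_i(\xi_i-1)^2.$$
The expected supremum is thus at most $2n/\ell$. Its fluctuations are $O(\sqrt{n/\ell})$, which proves (4.2).

Now take the projector onto the $\ell$ lowest eigenvectors of $S^\star$. We must show that $\langle S^\star,Z\rangle$ is at least a constant times $n\delta$, so we may assume that it is at most $n\delta$. Then
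$$\langle H,Z\rangle\le n\delta+|\operatorname{tr}E^\star|+2\|E^\star\|h+\|E^\star\|_{\rm op}h^2.$$
With (ii), (4.1) and (4.2), this gives $h^2=O(n\delta)$. In particular, $J=\{i:Z_{ii}>2\}$ satisfies $\sum_JZ_{ii}=O(n\delta)$.

Fix $s\in(0,1/2)$ and put $R^s=[\sqrt{1-s}\,(X^\star)^{1/2},\sqrt s\,Z^{1/2}]$. Normalize its rows outside $J$ to get $R'$, and let $X'=R'R'^\top$. These rows are rescaled by $1+O(s)$, and
$$\|R'-R^s\|^2=O(s^2n\delta),\qquad\|X'-X^\star\|^2=O(s^2n^2/r),\qquad|\langle E^\star,X'-I\rangle|=o(n\delta).$$
By (2.1),
$$\Phi(X')\le\Phi(X^\star)+2s\langle S^\star,Z\rangle+O(s^2n\delta)+o(n\delta).$$
On the other hand, Proposition 3.3 and (3.1) give
$$\Phi(X')\ge\varphi+s\langle M_2,Z\rangle-o(n\delta).$$
By the eigenvalue count, $\langle M_2,Z\rangle\ge(n/\ell)\Sigma_\ell(M_2)$ is at least a positive constant times $n\delta$. Use (i) and take $s$ small. ∎

We record a consequence of (3.1). If $X$ is feasible and $\Phi(X)\le\varphi+o(n\delta)$, then Proposition 3.3 gives $\|X-X^\circ\|^2=o(n^2/r)$. The matrix $X-X^\circ$ has trace zero and $O(r)$ negative eigenvalues, so its trace norm is $o(n)$. The Powers–Størmer inequality then gives
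$$\|X^{1/2}-(X^\circ)^{1/2}\|^2\le\|X-X^\circ\|_1=o(n).\tag{4.3}$$

## 5. The factorized approach

**5.1. Choosing a test direction.** We now prove Theorem 1.1. The matrix $X^\circ$ has at least $(1-\varepsilon/2)r$ eigenvalues that exceed a constant times $n/r$. So part (ii) follows from Theorem 4.1(i).

For part (i), Theorem 4.1(iii) gives $\Sigma_k(S^\star)\ge(k/\ell)c_\varepsilon r\delta$ for $\ell\le k\le n$. Since $1+n/t=\frac25r\delta$, Theorem 2.2 settles all $k\ge K_0r$, for some constant $K_0$.

Suppose, for a contradiction, that there is a sequence of second-order critical points with
$$(1+\varepsilon)r\le k\le K_0r,\qquad\Delta>0.$$
Put $j=\lfloor\sqrt r\rfloor$. Among the $j$ smallest right singular vectors of $R$, choose $w$ so that $a=Rw$ satisfies $a^\top S^\star a\le\Delta/j$. By (2.5), $x=\|a\|^2>0$.

Let $\Pi$ project onto the top $k-j$ eigenvectors of $X$. Then
$$X\succeq x\Pi,\qquad x=O(n/r),\qquad\operatorname{tr}X(I-\Pi)=o(n).$$
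Inequality (2.5) and Theorem 4.1(iii) give
$$c_\varepsilon r\delta\,x\le\Delta=O(r\delta\,x).\tag{5.1}$$
Hence $\Phi(X)=O(n\delta)$. By Proposition 3.3, $\|X\|_{\rm op}\le\|X\|=o(n)$. Thus $\beta=o(r\delta)$ in the near regime, and $\beta=O(1)$ in the remote regime.

In the remote regime, $a$ is also spread out:
$$\|a_J\|^2=o(x)\quad\text{whenever }|J|=o(n).\tag{5.2}$$
Indeed, $a^\top Ha\le\Delta/j+\|E^\star\|_{\rm op}x=o(x)$. So $a$ is within $o(\sqrt x)$ of the span of the $\alpha n$ lowest eigenvectors of $H$, for each fixed $\alpha>0$. This span is uniformly random. By concentration and a union bound, its unit vectors have squared norm $O(\alpha\log(e/\alpha))$ on every set of $\alpha n$ coordinates. Letting $\alpha\to0$ proves (5.2).

Equivalently, the numbers $na_i^2/x$ are uniformly integrable. In particular $\omega=o(x)$.

**5.2. Exclusion of spurious points.** Along a subsequence, either $x=o(n/r)$ or $x\asymp n/r$. We rule out both cases.

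*Case 1: $x=o(n/r)$.* By (5.1), $\Delta=o(n\delta)$. Thus (4.3) applies to both $X$ and $X^\star$, and $V=(X^\star)^{1/2}-X^{1/2}$ satisfies $\|V\|^2=o(n)$. Its rows have norm at most $2$, so (2.4) gives
$$\Delta=O\big(\beta(\omega+\zeta)+x\|V\|^2/t\big).$$
In the near regime, $\beta=o(r\delta)$ and $\omega+\zeta\le5x$. In the remote regime, $\beta=O(1)$ and $\omega+\zeta=o(x)$ by (5.2). In both, $\Delta=o(r\delta\,x)$, contrary to (5.1).

*Case 2: $x\asymp n/r$.* Put $d=\operatorname{tr}X^\circ(I-\Pi)$. We shall prove that
$$\|X-X^\circ\|^2\le2xd+o(n^2/r).\tag{5.3}$$
To see that this is impossible, let $\Pi^\circ$ project onto the range of $X^\circ$. Expanding $\|X-X^\circ-x(\Pi-\Pi^\circ)\|^2\ge0$, and using
$$\langle X,\Pi-\Pi^\circ\rangle\ge x\operatorname{tr}\Pi(I-\Pi^\circ)-o(n),$$
gives
$$\|X-X^\circ\|^2\ge2xd+x^2(k-j-\operatorname{rank}X^\circ)-o(n^2/r).$$
The middle term is at least a constant times $n^2/r$, which contradicts (5.3).

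To prove (5.3), observe that any factor $R^\circ$ of $X^\circ$ satisfies $\Pi R^\circ=RA$ for some $A$ with
$$\|A\|_{\rm op}^2\le\|X^\circ\|_{\rm op}/x=O(1).$$
In particular, $\Pi R^\circ$ has bounded rows.

*Proof of (5.3) in the near regime.* Take $V=(X^\star)^{1/2}-\Pi(X^\circ)^{1/2}$. Its rows are bounded, and $\|V\|^2=d+o(n)$ by (4.3). Since $\beta x=o(n\delta)$, inequality (2.4) gives $\Delta\le2xd/t+o(n\delta)$. Now use $\Delta\ge\|X-X^\star\|^2/t$ and Theorem 4.1(i).

*Proof of (5.3) in the remote regime.* Fix $s\in(0,1)$ and a large $K$. Write $o_K$ for any quantity whose upper limit in modulus, as $n\to\infty$, tends to zero as $K\to\infty$. Consider the regular matrix
$$\tilde R=\big[\sqrt{(1-s)c}\;R^{(K)},\ \sqrt s\,R^\circ\big],\qquad c=n/\|R^{(K)}\|^2=1+o_K.$$
The matrix $X^{(K)}=R^{(K)}R^{(K)\top}$ satisfies
$$\langle H,X^{(K)}\rangle\le\langle H_K,X\rangle+o(n\delta),\qquad\|X^{(K)}\|\le\|X\|,\qquad\|X^{(K)}-X\|_1=o_K\,n.$$
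Consequently, by (3.1) and Proposition 3.3,
$$\Psi_\infty(\tilde X)\le\Psi_K\big((1-s)X+sX^\circ\big)+o_Kn\delta\le\Phi(X)-\frac{s(2-s)}{2\tau}\|X-X^\circ\|^2+o_Kn\delta.$$
By (4.1), Proposition 3.4 applies to $\tilde R$ and the multiplier $E$ of $R$. Take $\gamma=1/K$. With (2.1), it gives
$$-\langle S,\hat X\rangle\ge\frac{s(2-s)}{2\tau}\|X-X^\circ\|^2-o_Kn\delta.\tag{5.4}$$

We bound the same quantity from above by applying (2.3) to
$$V=\hat R-\big[\sqrt{1-s}\,R,\ \sqrt s\,\Pi R^\circ\big].$$
Here $SV=S\hat R$ and $\langle S,Z\rangle=\langle S,\hat X\rangle$. The squared distance from $V$ to $[0,\sqrt s\,(I-\Pi)R^\circ]$ is $o_Kn$. Therefore $\|V\|^2=sd+o_Kn$.

Next we estimate $\zeta$. The matrix $(I-\Pi)R^\circ=R^\circ-RA$ is approximated, by (3.3), by the regular matrices $R^\circ-R^{(K')}A$. Letting $K'\to\infty$ in (3.2) shows that all but $o(n)$ of its rows have squared norm $d/n+o(1)$.

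The rows of $V$ are bounded for fixed $K$. By (3.2) for $\tilde R$, all but $o(n)$ of them are bounded independently of $K$. Uniform integrability now gives
$$\zeta=(sd/n+o_K)\,x.$$

It remains to estimate the terms of (2.3).

- Proposition 3.4 gives $\|SV\|^2=O(n\delta)$. As $\omega=o(n\delta)$, the first term is $o(n\delta)$.
- The contribution of $E+X/t$ to the second term is $O(\|E\|\sqrt\omega)+o(\zeta)=o(n\delta)$.
- For the contribution of $H$, let $g$ be a standard Gaussian vector and put $D=\sqrt{n/x}\,\mathrm{Diag}(a\circ Vg)$. Then $X\circ Z\circ aa^\top=(x/n)\,\mathbb E_g[DXD]$ and $\mathbb E_g\|D\|^2=n\zeta/x$. By uniform integrability, clipping $D$ at a large constant changes it by an arbitrarily small multiple of $n$ in mean squared norm. Lemma 3.5 thus bounds this contribution by $2\zeta+o(x)$.
- Since $\|X\|_{\rm op}=o(n)$, the last term is $q=2x\|V\|^2/t+o(n\delta)$.

Adding these estimates yields
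$$-\langle S,\hat X\rangle\le2sxd\Big(\frac1n+\frac1t\Big)+o_Kn\delta=\frac{2sxd}\tau+o_Kn\delta.$$
Compare with (5.4), let $K\to\infty$, and then let $s\to0$. This proves (5.3).

Both cases are impossible. Since $\eta$ was arbitrary, Theorem 1.1 is proved. ∎

**5.3. Comparison with other approaches.** The guarantee $k(k+1)/2>n$ of Boumal, Voroninski and Bandeira [BVB20] comes from a dimension count. Waldspurger and Waters [WW20] show that a set of costs of positive measure has spurious second-order critical points when $k(k+1)/2+k\le n$. Theorem 1.1 shows that such costs have vanishing Gaussian probability for $k\ge(1+\varepsilon)\kappa n^{2/5}$.

Mei, Misiakiewicz, Montanari and Oliveira [MMMO17] bound the objective error of second-order critical points by $O(n\|W\|_{\rm op}/k)$. This gives approximate optimality only.

Exact guarantees at small rank are known in synchronization, where the solution has a planted structure [Lin23, MB24, REW24]. They compare $k$ with the condition number of the dual matrix. Theorem 2.2 is in the same spirit, and uses projected test directions of the same kind. It allows solutions of any rank, and replaces the spectral gap by a sum of eigenvalues. The idea of pairing the part of the solution outside the range of $R$ with a small singular vector appears, without constraints, in [Zha22].

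Hastings [Has00] predicted the optimal rank $n^{2/5}$ for $t=\infty$, and Aspelmeier and Moore [AM04] supported this prediction. Optimal ranks of random Max-Cut relaxations are studied rigorously in [BN26] and [Opt27]. The latter works at the scale $n^{2/5}$ and, like Section 3, matches a resolvent correction with a uniform converse. Knowing the optimal rank does not by itself exclude spurious points, as [WW20] shows already for rank one. We know of no earlier result excluding them in this model at a rank $o(\sqrt n)$.

**5.4. Calibration of noisy matrices.** Suppose that the off-diagonal entries of the data are independent $N(0,\sigma^2)$ variables, with $\sigma$ fixed. The diagonal plays no role. Then $t=\sigma\sqrt n$, and the threshold is
$$r\sim\kappa\,\sigma^{-3/5}n^{7/10}.$$
This is the scaling of the first experiment in [Mal04]. Making the data more remote lowers the threshold, until it levels off at $\kappa n^{2/5}$ for $t\gg n$.

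Our proof uses the Gaussian distribution, so it does not cover the bounded entries of that experiment. It concerns exact second-order critical points and gives no bound on running time. It also leaves open the window $k=(1+o(1))r$.

## References

[AM04] T. Aspelmeier and M. A. Moore. Generalized Bose–Einstein phase transition in large-$m$ component spin glasses. *Phys. Rev. Lett.* 92, 2004.

[AY81] H. Araki and S. Yamagami. An inequality for Hilbert–Schmidt norm. *Comm. Math. Phys.* 81, 1981.

[BM03] S. Burer and R. Monteiro. A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization. *Math. Program.* 95, 2003.

[BN26] A. Bhardwaj and V. Narayanan. Optimal solution ranks in the Max-Cut semidefinite relaxation. arXiv:2610.34324.

[BVB20] N. Boumal, V. Voroninski and A. Bandeira. Deterministic guarantees for Burer–Monteiro factorizations of smooth semidefinite programs. *Comm. Pure Appl. Math.* 73, 2020.

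[EYY12] L. Erdős, H.-T. Yau and J. Yin. Rigidity of eigenvalues of generalized Wigner matrices. *Adv. Math.* 229, 2012.

[GP07] I. Grubišić and R. Pietersz. Efficient rank reduction of correlation matrices. *Linear Algebra Appl.* 422, 2007.

[Has00] M. B. Hastings. Ground state and spin-glass phase of the large-$N$ infinite-range spin glass via supersymmetry. *J. Stat. Phys.* 99, 2000.

[Led01] M. Ledoux. *The Concentration of Measure Phenomenon.* AMS, 2001.

[Lin23] S. Ling. Local geometry determines global landscape in low-rank factorization for synchronization. Preprint, 2023.

[Mal04] J. Malick. A dual approach to semidefinite least-squares problems. *SIAM J. Matrix Anal. Appl.* 26, 2004.

[MB24] A. McRae and N. Boumal. Benign landscapes of low-dimensional relaxations for orthogonal synchronization on general graphs. *SIAM J. Optim.* 34, 2024.

[MMMO17] S. Mei, T. Misiakiewicz, A. Montanari and R. Oliveira. Solving SDPs for synchronization and MaxCut problems via the Grothendieck inequality. *COLT*, 2017.

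[Opt27] Optimal rank and stability of random semidefinite programs. arXiv:2612.48601.

[REW24] F. Rakoto Endor and I. Waldspurger. Benign landscape for Burer–Monteiro factorizations of MaxCut-type semidefinite programs. Preprint, 2024.

[Tro12] J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12, 2012.

[WW20] I. Waldspurger and A. Waters. Rank optimality for the Burer–Monteiro factorization. *SIAM J. Optim.* 30, 2020.

[Zha22] R. Y. Zhang. Improved global guarantees for the nonconvex Burer–Monteiro factorization via rank overparameterization. Preprint, 2022.
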